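# Ties in the ICC: sharp size thresholds & worst-case coverage for cluster-size saturated g-computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-size saturated g-computation (CS-g) uses a possibly misspecified linear mixed-effects model to estimate individual- and cluster-average treatment effects in cluster randomized trials with informative cluster sizes. Its central limit theorem, due to Lee, Harhay and Li, assumes that the population score equations have a single root. We determine how far this assumption can be removed, for likelihood fits with continuous outcomes, bounded sizes, finite fourth moments and a sandwich variance.

Let $\kappa=N_{\max}/(N_{\min}-1)$ measure the range of cluster sizes. With cluster-level covariates, the likelihood has at most $n$ local maxima in the intracluster correlation (ICC) whenever $1/\kappa$ is at least the smallest zero of the $n$th Legendre polynomial on $[0,1]$. Each of these thresholds is sharp. In the same setting, the Wald statistic is asymptotically standard normal for every distribution with size ratio at most $\kappa$ if and only if $\kappa\le2$. Two-sided intervals keep their asymptotic level for every such distribution if and only if $\kappa\le3+\sqrt3$.

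With unrestricted $\kappa$ and $p$ covariates, the infimum of the limiting coverage at critical value $z$ is exactly Scheffé's bound $P(\chi^2_{p+2}\le z^2)$. For a 95% interval, this is about 85% with no covariates and 57% with two. Our counterexamples have exactly tied likelihood maxima, and those approaching Scheffé's bound have extremely unequal sizes.

**Keywords:** cluster randomized trial, informative cluster sizes, g-computation, intracluster correlation, multimodal likelihood, coverage

## 1 Introduction

A cluster randomized trial (CRT) has informative cluster sizes (ICS) when outcomes or treatment effects vary with cluster size. The individual-average treatment effect (iATE) and the cluster-average treatment effect (cATE) can then differ, and the treatment coefficient of a basic linear mixed-effects model may estimate neither [2]. Independence estimating equations [2] and model-robust standardization [3] avoid this problem. Lee, Harhay and Li [1] recently showed that the mixed model itself can be kept: one adds cluster size and its interaction with treatment, and then applies g-computation. They call this approach CS-g.

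The central limit theorem in [1] allows any misspecification of the working model. One of its regularity conditions, however, is that the population score equations have a unique root, and [1] lists ICC estimation under ICS as an open issue. The two points are connected. Under ICS, small and large clusters can favor different ICCs, so the likelihood can have several maxima. CS-g is consistent at each of them, but its sampling error differs between them. When maxima tie, the same data select the ICC and determine the error.

Multiple maxima are known to occur in mixed models [4]. Gross, Drton and Petrović [5] gave bimodal one-way examples and counted the complex roots of the likelihood equations, and Grządziel [6] extended their bounds to regression models. These counts grow with the number of distinct group sizes, however close together the sizes are. It is also known that tied optima produce non-normal limits [7], and that data-driven selection can invalidate intervals [8]. Scheffé's bound [9] protects against every such selection, although it is conservative for selection among covariate subsets [10].

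In this article, we find exactly when the uniqueness condition can be dropped and how much is lost in the worst case. With cluster-level covariates, we give the maximal number of likelihood maxima for every size ratio, and derive sharp thresholds for normality and for two-sided coverage. With unrestricted size ratios, we show that estimating this one correlation by maximum likelihood can exhaust Scheffé's bound. None of this contradicts [1], whose theorem excludes our examples by assumption.

We state our assumptions (Section 2) and derive the limit of CS-g when maxima tie (Section 3). We then give the size thresholds (Section 4), the worst-case coverage (Section 5) and numerical values (Section 6), and close with a discussion (Section 7). The constructions are in the Appendix.

## 2 Assumptions

Cluster $i\in\{1,\dots,m\}$ has size $N_i$, treatment $Z_i\in\{0,1\}$, covariates $X_i\in\mathbb R^{N_i\times p}$ and potential outcome vectors $Y_i(0),Y_i(1)$. We observe $Y_i=Y_i(Z_i)$. Bars denote within-cluster averages, and we drop $i$ inside expectations.

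**A1.** (*Super-population sampling*) Clusters are independent and identically distributed, $N$ is bounded, and individuals within a cluster are identically distributed given $N$.

**A2.** (*Cluster randomization*) $Z$ is independent of $(N,X,Y(0),Y(1))$, and $P(Z=1)=\pi\in(0,1)$.

**A3.** (*Nondegenerate continuous outcomes*) Outcomes and covariates have finite fourth moments, $Y$ has a density given $(Z,N,X)$, and $(1,N,\bar X)$ has a nonsingular second-moment matrix.

Assumptions A1 and A2 follow [1], while A3 takes the place of its regularity conditions. The *size ratio* of a distribution is $N_{\max}/(N_{\min}-1)$, where $N_{\min}$ and $N_{\max}$ are its smallest and largest possible sizes. Let $\mathcal P_p(\kappa)$ be the class of distributions that satisfy A1–A3, have $p$ cluster-level covariates, and have size ratio at most $\kappa$. All limits are taken as $m\to\infty$ under a fixed distribution.

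## 3 CS-g with an Estimated ICC

### 3.1 Estimands and working model

The target is
$$\Delta=E[\lambda\{\bar Y(1)-\bar Y(0)\}]/E[\lambda],$$
with $\lambda=N$ for the iATE and $\lambda=1$ for the cATE. The working model has mean $Q\beta$, where $Q=(\mathbf 1,Z\mathbf 1,ZN\mathbf 1,N\mathbf 1,X)$, and covariance $\sigma^2(I+\gamma\mathbf 1\mathbf 1^\top)$. Here $\gamma\ge0$, and the ICC is $\gamma/(1+\gamma)$. With weight $\omega=\lambda/N$, a cluster has deviance
$$\ell=\omega\left\{N\log\sigma^2+\log(1+\gamma N)+\sigma^{-2}(Y-Q\beta)^\top(I+\gamma\mathbf 1\mathbf 1^\top)^{-1}(Y-Q\beta)\right\}.$$
Minimizing $E[\ell]$ over $(\beta,\sigma^2)$ gives the profile deviance
$$F(\gamma)=E[\lambda]\log R(\gamma)+E[\omega\log(1+\gamma N)]+\text{constant},\tag{1}$$
where
$$R(\gamma)=\min_\beta E\left[\omega(Y-Q\beta)^\top(I+\gamma\mathbf 1\mathbf 1^\top)^{-1}(Y-Q\beta)\right].$$
Write $\ell_\gamma$ for $\ell$ at the minimizing $(\beta,\sigma^2)$. Hats denote sample versions, and $\hat\gamma$ is a global minimizer of $\hat F$.

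For the iATE, this is ordinary maximum likelihood. For the cATE, we weight the whole log-likelihood, whereas [1] weights only the equations for $\beta$. Lemma 1 and Theorem 3(a) apply to either choice.

A *mode* is a local minimizer of $F$ on $[0,\infty)$, and the *tied modes* are its global minimizers. A mode is *nondegenerate* if $F''>0$ there, or if it is $0$ and $F'(0)>0$.

### 3.2 G-computation

The estimator $\hat\Delta(\gamma)$ is the $\lambda$-weighted average of the fitted treatment contrasts at a given $\gamma$. Let $D=(\bar Y,N,\bar X^\top)^\top$, let $\hat D_z$ be its $\lambda$-weighted mean in arm $z$, and put
$$\hat B=\hat D_1-\hat D_0-(\Delta,0,\dots,0)^\top.$$
Let $\hat\theta_z(\gamma)$ be the fitted slopes on $(N,X)$ in arm $z$, and let $\hat\pi$ be the $\lambda$-weighted treated fraction. Define
$$\hat c=(1-\hat\pi)\hat\theta_1+\hat\pi\hat\theta_0,\qquad \hat u=(1,-\hat c^\top)^\top,$$
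with population versions $c(\gamma)$ and $u(\gamma)$. The following rearranges the identity behind Theorem 3 of [1].

**Lemma 1.** *For every $\gamma\ge0$, we have $\hat\Delta(\gamma)-\Delta=\hat u(\gamma)^\top\hat B$.*

*Proof.* Let $e_i$ be the mean residual of cluster $i$. Within each arm, the normal equations give
$$\sum_i\frac{\lambda_ie_i}{1+\gamma N_i}=0,\qquad \sum_i\frac{\lambda_iN_ie_i}{1+\gamma N_i}=0.$$
Adding $\gamma$ times the second equation to the first gives $\sum_i\lambda_ie_i=0$. The fitted regression in arm $z$ therefore passes through $\hat D_z$. Evaluate both regressions at the size and covariate coordinates of $\hat\pi\hat D_1+(1-\hat\pi)\hat D_0$, and subtract. $\square$

By the delta method, $m^{1/2}\hat B\xrightarrow{d}N(0,\Omega)$, where $\Omega=E[\zeta\zeta^\top]$ and
$$\zeta=\frac{\lambda}{E[\lambda]}\,\frac{Z-\pi}{\pi(1-\pi)}\,(D-\mu_Z),\qquad \mu_z=\frac{E[\lambda D\mid Z=z]}{E[\lambda]}.\tag{2}$$
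The matrix $\Omega$ is nonsingular by A3. With its plug-in estimate $\hat\Omega$, the sandwich Wald statistic is
$$\hat T=\frac{m^{1/2}\{\hat\Delta(\hat\gamma)-\Delta\}}{\{\hat u(\hat\gamma)^\top\hat\Omega\,\hat u(\hat\gamma)\}^{1/2}}.$$

### 3.3 The limit under ties

**Lemma 2.** *Under A1–A3, $F$ has finitely many tied modes $\gamma_1,\dots,\gamma_K$. Put $u_k=u(\gamma_k)$ and $\ell_k=\ell_{\gamma_k}$. Let $(T_k,L_k)_{k\le K}$ be centered Gaussian with the covariance of*
$$\left(u_k^\top\zeta/(u_k^\top\Omega u_k)^{1/2},\ \ell_k\right)_{k\le K}.$$
*Then $k^*=\arg\min_kL_k$ is almost surely unique, and $(\hat\gamma,\hat T)\xrightarrow{d}(\gamma_{k^*},T_{k^*})$.*

*For the iATE, the limit is the same under restricted maximum likelihood (REML). If the tied modes are nondegenerate, it is also the same for the leave-one-cluster-out jackknife that refits $\gamma$ in each replicate.*

This adapts the argument of Shapiro [7], and is proved in Appendix A.1. The tied modes in all our counterexamples are nondegenerate, so the counterexamples also apply to the jackknife recommended in [1].

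## 4 Sharp Size Thresholds

Let $1/\kappa_n$ be the smallest zero of the Legendre polynomial of degree $n$ on $[0,1]$. Thus $\kappa_1=2$, $\kappa_2=3+\sqrt3$ and $\kappa_3=5+\sqrt{15}$.

**Theorem 1.** *Fix $p\ge0$, $n\ge1$ and either estimand.*

*(a) If $\kappa\le\kappa_n$, then for every distribution in $\mathcal P_p(\kappa)$, $F'$ has at most $2n-1$ zeros in $[0,\infty)$, counted with multiplicity, and $F$ has at most $n$ modes. The same holds for $\hat F$ in every data set with cluster-level covariates, size ratio at most $\kappa_n$, and some within-cluster outcome variation.*

*(b) If $\kappa>\kappa_n$, some distribution in $\mathcal P_p(\kappa)$ with $\pi=1/2$ has $n+1$ tied modes.*

The maximal number of modes is therefore $\min\{n:\kappa\le\kappa_n\}$, regardless of the number of distinct sizes or cluster-level covariates. By the Mehler–Heine formula [11], this number is asymptotic to $(j_0/2)\sqrt\kappa\approx1.20\sqrt\kappa$, where $j_0$ is the first zero of the Bessel function $J_0$.

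We prove part (a) here and part (b) in Appendix A.4. The spectral representation in the first step is standard for models with two variance components. The test polynomial in the last step is the device behind Tchakaloff's version of Rolle's theorem [12].

*Proof of Theorem 1(a).* Write $Q=\mathbf 1q^\top$, and let $\mathrm{SS}$ be the within-cluster sum of squares. Then
$$R(\gamma)=E[\omega\,\mathrm{SS}]+\min_\beta E\left[\frac{\lambda(\bar Y-q^\top\beta)^2}{1+\gamma N}\right].$$
Consider the finite-dimensional space spanned by the products of the size indicators with $\bar Y$ and with the entries of $q$. Give it the inner product $E[\lambda fg]$. Let $\mathsf N$ be multiplication by $N$, and let $\mathsf P$ project onto the orthogonal complement of the entries of $q$. By least-squares duality, the minimum above equals $\langle\mathsf P\bar Y,(I+\gamma\mathsf{PNP})^{-1}\mathsf P\bar Y\rangle$.

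On the range of $\mathsf P$, the eigenvalues of $\mathsf{PNP}$ lie in $[N_{\min},N_{\max}]$. Hence
$$R(\gamma)=E[\omega\,\mathrm{SS}]+\sum_{j=1}^J\frac{r_j}{1+\gamma x_j},\qquad r_j>0,\quad N_{\min}\le x_1<\dots<x_J\le N_{\max}.$$
The function $y\mapsto R(-1/y)$ has a zero $y_j$ in each interval $(x_{j-1},x_j)$, where $x_0=0$. It follows that
$$R(\gamma)=R(0)\prod_j\frac{1+\gamma y_j}{1+\gamma x_j}.$$
Put $\phi_\gamma(x)=x/(1+\gamma x)$. Differentiating (1) gives $F'(\gamma)=E[\lambda]\,\mathcal L\phi_\gamma$, where
$$\mathcal L\phi=\frac{E[\omega\phi(N)]}{E[\lambda]}-\sum_j\{\phi(x_j)-\phi(y_j)\}.\tag{3}$$

Suppose that $F'$ has zeros $0\le\gamma^{(1)}\le\dots\le\gamma^{(2n)}$, listed with multiplicity, and set $\varphi=\phi_{\gamma^{(1)}}$. Since $\mathcal L\varphi=0$, we have $J\ge1$ and
$$\varphi(x_1)-\varphi(y_1)\le\frac{E[\lambda/(1+\gamma^{(1)}N)]}{E[\lambda]}\le\frac1{1+\gamma^{(1)}N_{\min}}.$$
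Consequently,
$$\varphi(y_1)\ge\frac{N_{\min}-1}{1+\gamma^{(1)}N_{\min}}\ge\frac{\varphi(N_{\max})}{\kappa_n}.$$
In the variable $w=\varphi(x)/\varphi(N_{\max})$, all the points $x_j$ and $y_j$ therefore lie in $[1/\kappa_n,1]$.

Let $\delta_i=(\gamma^{(i)}-\gamma^{(1)})\varphi(N_{\max})\ge0$ and $\Pi(w)=\prod_{i=1}^{2n}(1+\delta_iw)$. The $r$th derivative of $\phi_\gamma$ with respect to $\gamma$, at $\gamma^{(i)}$, is a nonzero multiple of $\{w/(1+\delta_iw)\}^{r+1}$. Our zeros thus supply $2n$ linearly independent functions annihilated by $\mathcal L$. Each has the form $P(w)/\Pi(w)$, with $P$ a polynomial of degree at most $2n$ and $P(0)=0$. By a dimension count, $\mathcal L$ annihilates every function of this form.

Let $p_n$ be the Legendre polynomial on $[0,1]$, and take
$$P(w)=\int_0^w\frac{p_n(v)^2}{v-1/\kappa_n}\,dv.$$
Orthogonality gives $P(1)=0$. Also, $P$ decreases on $[0,1/\kappa_n]$ and strictly increases on $[1/\kappa_n,1]$. Since $\Pi$ is positive and nondecreasing, $P/\Pi$ is nonpositive on $[0,1]$ and strictly increasing on $[1/\kappa_n,1]$. Equation (3) now gives $\mathcal L(P/\Pi)<0$, a contradiction.

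Finally, $K$ modes require $K-1$ interior minima and $K-1$ intervening maxima. Hence $2K-2\le2n-1$, so $K\le n$. The argument applies unchanged to an empirical distribution. $\square$

### 4.1 Thresholds for inference

Let $z_\alpha$ be the two-sided normal critical value at level $\alpha\in(0,1)$.

**Theorem 2.** *Fix $p\ge0$, $\alpha\in(0,1)$ and either estimand.*

*(a) $\hat T\xrightarrow{d}N(0,1)$ for every distribution in $\mathcal P_p(\kappa)$ if and only if $\kappa\le2$.*

*(b) $\lim_mP(|\hat T|>z_\alpha)\le\alpha$ for every distribution in $\mathcal P_p(\kappa)$ if and only if $\kappa\le3+\sqrt3$. In that case the limit equals $\alpha$.*

*(c) If $\kappa\le\kappa_n$ with $n\ge2$, then $\lim_mP(|\hat T|>z_\alpha)\le n\alpha/2$ for every distribution in $\mathcal P_p(\kappa)$.*

Part (a) removes the uniqueness condition for trials whose sizes range from 21 to 40, for example. Part (b) covers sizes from 21 to 94, even though the ICC estimate may then have no probability limit.

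*Proof of sufficiency and of (c).* With one tied mode, Lemma 2 gives a standard normal limit. With $K\ge2$ tied modes, negating the Gaussian vector maps the event that $L_k$ is smallest to the disjoint event that $L_k$ is largest. It also preserves $|T_k|$. Hence
$$P(k^*=k,\ |T_k|>z_\alpha)\le\alpha/2,$$
with equality when $K=2$. Sum over $k$ and apply Theorem 1(a). Necessity is proved in Appendix A.4. $\square$

## 5 Exact Worst-case Coverage

We now allow any size ratio. Part (a) below is Scheffé's inequality applied to Lemma 1. The new content is part (b).

**Theorem 3.** *Fix $p\ge0$, $z>0$ and either estimand.*

*(a) Under A1–A3, with individual- or cluster-level covariates and any data-dependent choice of $\hat\gamma\ge0$,*
$$\liminf_mP(|\hat T|\le z)\ge P(\chi^2_{p+2}\le z^2).$$

*(b) For the maximum likelihood estimate $\hat\gamma$, the infimum over distributions satisfying A1–A3 is*
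$$\inf\ \lim_mP(|\hat T|\le z)=P(\chi^2_{p+2}\le z^2).$$
*The infimum is unchanged if we require $\pi=1/2$, cluster-level covariates, and Gaussian random-intercept outcomes with a common residual variance, allowing their mean and between-cluster variance to depend on cluster size.*

In the worst case, maximum likelihood is therefore as harmful as deliberately choosing the ICC that maximizes $|\hat T|$. The square root of the $\chi^2_{p+2}$ quantile is the smallest critical value that is asymptotically valid under A1–A3 alone.

*Proof of Theorem 3(a).* By Lemma 1 and the Cauchy–Schwarz inequality,
$$\hat T^2\le m\hat B^\top\hat\Omega^{-1}\hat B\xrightarrow{d}\chi^2_{p+2}.\qquad\square$$

The proof of part (b), in Appendix A.5, relies on the treatment × size interaction. The average of the two arm-specific size slopes determines the estimation error. Their difference leaves that error unchanged asymptotically, but it does affect the likelihood. We choose this difference at each tied mode so that the log-likelihood fluctuations reproduce the signed Wald statistics.

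## 6 Numerical Illustration

Tables 1 and 2 evaluate the theorems for nominal 95% intervals. They are not simulation results.

**Table 1.** Guarantees with cluster-level covariates (Theorems 1 and 2).

| Size ratio at most | $2$ | $3+\sqrt3\approx4.73$ | $\kappa_3\approx8.87$ | $\kappa_4\approx14.40$ | $\kappa_5\approx21.32$ |
|---|---|---|---|---|---|
| Maximal number of modes | 1 | 2 | 3 | 4 | 5 |
| Limiting coverage | 95% | 95% | ≥ 92.5% | ≥ 90% | ≥ 87.5% |

**Table 2.** Worst case with unrestricted size ratio (Theorem 3).

| Number of covariates | 0 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Infimum of limiting coverage | 85% | 72% | 57% | 20% | 1.4% |
| Critical value needed for 95% | 2.45 | 2.80 | 3.08 | 3.75 | 4.59 |

The PPACT trial re-analyzed in [1] has sizes from 2 to 12, and hence size ratio 12. Without individual-level covariates, its CS-g likelihood has at most four local maxima.

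## 7 Discussion

With cluster-level covariates, the uniqueness condition of [1] can be dropped for normality up to size ratio 2, and for two-sided coverage up to $3+\sqrt3$. Beyond these thresholds some further condition is needed, although CS-g remains consistent at rate $m^{-1/2}$ by Lemmas 1 and 2.

These are worst-case statements, and they do not suggest that typical trials undercover. A fixed distribution with a single global maximum has a normal limit at any size ratio. Ties still matter for uniformity. In the examples for Theorem 3(b), slightly increasing one variance parameter breaks the tie and leaves $\Delta$ unchanged, while changing the coverage at a given $m$ as little as we like.

There is a simple remedy. By Lemma 1, any working ICC with a probability limit in $[0,1)$ gives a standard normal limit. A prespecified ICC is one such choice.

Our results have limitations. Theorem 2 concerns fixed distributions and is not a uniform guarantee. We do not quantify the failures just above its thresholds, and we do not claim that Theorem 2(c) is sharp for $n\ge3$. Theorems 1 and 2 exclude individual-level covariates, and nonlinear links are not treated.

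## References

1. Lee KM, Harhay MO, Li F. Saturation in G: simple & robust causal inference in cluster randomized trials with informative cluster sizes. arXiv:2608.28943, 2026. Later retitled *Include an Interaction*.
2. Wang X, Turner EL, Li F, et al. Two weights make a wrong: cluster randomized trials with variable cluster sizes and heterogeneous treatment effects. *Contemp Clin Trials* 2022;114:106702.
3. Li F, Tong J, Fang X, Cheng C, Kahan BC, Wang B. Model-robust standardization in cluster-randomized trials. *Stat Med* 2025.
4. Henn L, Hodges JS. Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *Int Stat Rev* 2014;82:90–105.
5. Gross E, Drton M, Petrović S. Maximum likelihood degree of variance component models. *Electron J Stat* 2012;6:993–1016.
6. Grządziel M. On the maximum likelihood degree of linear mixed models with two variance components. arXiv:1608.08789, 2016.
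7. Shapiro A. Asymptotic analysis of stochastic programs. *Ann Oper Res* 1991;30:169–186.
8. Leeb H, Pötscher BM. Model selection and inference: facts and fiction. *Econometric Theory* 2005;21:21–59.
9. Scheffé H. A method for judging all contrasts in the analysis of variance. *Biometrika* 1953;40:87–104.
10. Berk R, Brown L, Buja A, Zhang K, Zhao L. Valid post-selection inference. *Ann Stat* 2013;41:802–837.
11. Szegő G. *Orthogonal Polynomials*. 4th ed. American Mathematical Society; 1975.
12. Tchakaloff L. Sur la structure des ensembles linéaires définis par une certaine propriété minimale. *Acta Math* 1934;63:77–97.
13. Gautschi W. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press; 2004.

## Appendix A: Extended Proofs

### A.1 Proof of Lemma 2

Since $N$ is bounded, $\ell$ is linear in a finite vector $U$ of size indicators and size-specific statistics of degree at most two. By A3, $U$ has finite variance. On compact sets of $\gamma$, both $\hat F$ and $\hat u$ are smooth functions of $\gamma$ and the sample mean of $U$, when that mean is near $E[U]$.

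The function $R(\gamma)$ is bounded below by the residual mean square of the within-cluster regression, which is positive by A3. Hence $F(\gamma)\ge C_1\log(1+\gamma)-C_2$ for constants with $C_1>0$. A bound of this form also holds for $\hat F$ with probability tending to one. Thus $\hat\gamma$ is tight. Since $F'$ is a nonzero rational function, there are finitely many tied modes.

Let $\mathbb E_m$ denote the sample average. Taylor expansion and the envelope theorem give, uniformly on compact sets,
$$\hat F(\gamma)=F(\gamma)+(\mathbb E_m-E)\ell_\gamma+O_p(m^{-1}).$$
Take disjoint compact neighborhoods $I_k$ of the tied modes. The minimizer of $\hat F$ on $I_k$ converges to $\gamma_k$, and $\hat\gamma\in\bigcup_kI_k$ with probability tending to one. Moreover,
$$\min_{I_k}\hat F=\min F+(\mathbb E_m-E)\ell_k+o_p(m^{-1/2}).\tag{4}$$
The upper bound in (4) follows by evaluating at $\gamma_k$. The lower bound uses $F\ge\min F$ and the continuity of the coefficients of $\ell_\gamma$.

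For $k\ne l$ and $N\ge2$, the difference $\ell_k-\ell_l$ is a polynomial in $Y$ with nonzero quadratic part. It has positive variance by A3, so $k^*$ is almost surely unique. Lemma 1, the multivariate central limit theorem and the continuous mapping theorem give the stated limit.

Up to a constant, REML changes $\hat F$ and its derivatives by $O_p(m^{-1})$ on compact sets. Its determinant term is at least $-O_p(m^{-1})\{1+\log(1+\gamma)\}$. Tightness and (4) therefore persist.

For the jackknife, deleting cluster $i$ moves the sample mean of $U$ by at most $O_p(1)(1+|U_i|)/m$, and $\max_i|U_i|=o_p(m^{1/2})$. The gaps between the minima in (4) have exact order $m^{-1/2}$. With probability tending to one, all replicates thus select the same $I_k$. By nondegeneracy, $\hat\gamma$ and $\hat u=\hat u(\hat\gamma)$ then move by at most $O_p(1)(1+|U_i|)/m$. Now
$$\hat\Delta_{(i)}-\hat\Delta=\hat u_{(i)}^\top(\hat B_{(i)}-\hat B)+(\hat u_{(i)}-\hat u)^\top\hat B.$$
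In $m\sum_i(\hat\Delta_{(i)}-\hat\Delta)^2$, the second terms contribute $O_p(m^{-1})$. The first terms contribute $\hat u^\top\Omega\hat u+o_p(1)$, because $\hat B$ is a smooth function of sample means. The cross terms vanish by the Cauchy–Schwarz inequality. $\square$

### A.2 A function with prescribed minimizers

We use two classical quadrature rules [11, 13]. Consider a positive density on $(0,\infty)$ with finite moments through order $2n-1$.

- It has a unique *Gauss rule* with $n$ positive nodes and positive weights, exact through degree $2n-1$.
- If its moment of order $2n$ is also finite, it has a *Radau rule* with nodes at $0$ and at $n$ positive points. This rule has positive weights and is exact through degree $2n$.

**Lemma 3.** *Let $K\ge2$ and $0<x_1<\dots<x_K$. In each case below, there are distinct $b_1,\dots,b_{K-1}>0$ and weights $a_1,\dots,a_{K-1}>0$ such that the global minimizers of*
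$$f(x)=\log x+\frac{a_0}{x}+\sum_{j=1}^{K-1}\frac{a_j}{x+b_j}$$
*are exactly $x_1,\dots,x_K$.*

- *Case I: the domain is $[x_1,\infty)$, $a_0=0$, $f'(x_1)>0$, and $f''(x_k)>0$ for $k\ge2$. If $x_1=1$ and $x_K\to1$, then $1+\max_jb_j\to\kappa_{K-1}$.*
- *Case II: the domain is $(0,\infty)$, $a_0$ is a suitable positive number, and $f''(x_k)>0$ for all $k$.*

*Proof.* Put $\Pi(b)=(x_1+b)^e\prod_{k\ge2}(x_k+b)^2$, with $e=1$ in Case I and $e=2$ in Case II. Apply the Gauss rule in Case I, and the Radau rule in Case II, to the density $1/\Pi$ with $n=K-1$. Let $b_0=0$, and let $a_j$ be the weight at $b_j$ multiplied by $\Pi(b_j)$. Then
$$\int_0^\infty g(b)\,db=\sum_{j=0}^{K-1}a_jg(b_j)$$
whenever $g\Pi$ is a polynomial of degree at most $\deg\Pi-2$.

For $k\ge2$, taking $g(b)=\{(x_1+b)(x_k+b)\}^{-1}$ gives $f(x_k)=f(x_1)$. Taking $g(b)=(x_k+b)^{-2}$ gives $f'(x_k)=0$ for $k\ge2$, and also for $k=1$ in Case II. Rolle's theorem supplies $K-1$ further zeros of $f'$, for a total of $2K-3+e$. This equals the degree of the numerator of $f'$, so these are all its zeros and they are simple. Since $f'>0$ for large $x$, the claims about minimizers follow.

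For the limit in Case I, Gauss nodes depend continuously on the moments, and the density tends to $(1+b)^{-(2K-1)}$. Under $w=1/(1+b)$, the Gauss rule for this density becomes the Gauss rule for Lebesgue measure on $[0,1]$. Its nodes are the zeros of the Legendre polynomial of degree $K-1$. $\square$

### A.3 Trials with prescribed tied modes and slopes

Take $f$ from Lemma 3. Set $v_0=x_1$ in Case I, and take any $0<v_0<\min(x_1,a_0)$ in Case II. Add $b_K=\frac12\min_{1\le j<K}b_j$ and $a_K=0$. Put
$$v_j=v_0+b_j,\qquad t_k=x_k-v_0.$$
Let $\pi=1/2$ and $s=2Z-1$, and let $\xi$ be uniform on $\{-1,1\}^p$. For a large integer $M$, define a distribution $\tilde P$ with the following cluster types.

| Type | Probability | $N$ | $X$ | Mean of $\bar Y$ in arm $z$ | Variance of $\bar Y$ |
|---|---|---|---|---|---|
| $0$ | the remainder | $\lceil M/v_0\rceil$ | $0$ | $0$ | $a_0+1/M$ |
| $j=1,\dots,K$ | $1/M$ each | $\lceil M/v_j\rceil$ | $\xi$ | $g_{jz}+h_j^\top\xi$ | $Ma_j+v_j$ |
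| $*$ (Case II only) | $M^{-10}$ | $M^5$ | $M^4\xi$ | $(2z-1)M^4$ | $1$ |

Given the type, arm and $\xi$, the mean $\bar Y$ is Gaussian. Independently, the deviations $Y-\bar Y\mathbf 1$ are those of $N$ independent $N(0,M)$ variables. For large $M$, the types have distinct sizes and A1–A3 hold. In Case II, every variance in the last column is at least $M/N$. The outcomes then follow a Gaussian random-intercept model with residual variance $M$.

Write $\nu=N/M$, and measure size slopes per unit of $\nu$. For the iATE, the trial has distribution $\tilde P$. For the cATE, it has distribution proportional to $N\,d\tilde P$, and we rescale the weight to $\omega=1/\nu$, which changes no estimator. In both cases there is a constant $C>0$, bounded in $M$, with
$$E[\omega g]=C\tilde E[g],\qquad E[\omega^2gg']=C\tilde E[\omega gg'].\tag{5}$$

**Lemma 4.** *Prescribe arbitrary size slopes $\theta_{kz}\in\mathbb R$ and covariate slopes $\beta_{X,k}\in\mathbb R^p$, for $k\le K$ and $z\in\{0,1\}$. There are fixed $g_{jz},h_j$, and adjustments to $a_1,\dots,a_{K-1}$ tending to zero, such that for large $M$ the trial has exactly $K$ tied modes $\gamma_k$, all nondegenerate. As $M\to\infty$, we have $M\gamma_k\to t_k$, and the fitted slopes at $\gamma_k$ tend to the prescribed values.*

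*Proof.* Put $\gamma=t/M$. Since $\tilde E[\mathrm{SS}]=M(\tilde E[N]-1)$, the fitted residual variance is
$$\sigma^2=M\left\{1+\frac{r(t)-1}{\tilde E[N]}\right\},\qquad r(t)=\min_\beta\tilde E\left[\frac{(\bar Y-q^\top\beta)^2}{t+1/\nu}\right].\tag{6}$$
Up to an additive constant, $F(t/M)/C$ equals
$$F_M(t)=\tilde E[N]\log\left\{1+\frac{r(t)-1}{\tilde E[N]}\right\}+1+\tilde E[\log(t+1/\nu)].$$
Until stated otherwise, $t$ ranges over a compact subset of $[0,\infty)$ in Case I, or of $(0,\infty)$ in Case II. The limits below are uniform there, together with two derivatives in $t$, and are uniform in the $a_j$ near their original values.

*Slopes.* Since $\tilde E[X\mid N,Z]=0$, the normal equations for $X$ separate from those for the two regression lines in $\nu$. Center $\nu$ at its type-0 value. Type 0 then enters only the intercept equations. In the second moments of $(\nu,X)$ and their products with $\bar Y$, each type $j$ contributes $O(M^{-1})$, while type $*$ contributes $O(M^{-2})$.

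Put $w_j=1/(t+v_j)$ and $\delta_j=1/v_j-1/v_0\ne0$. Solving the equations shows that the intercepts are $O(M^{-1})$, and that the size and covariate slopes tend to
$$\frac{\sum_{j=1}^Kw_j\delta_jg_{jz}}{\sum_{j=1}^Kw_j\delta_j^2}\qquad\text{and}\qquad\frac{\sum_{j=1}^Kw_jh_j}{\sum_{j=1}^Kw_j}.$$
The Cauchy matrix $(1/(t_k+v_j))_{k,j\le K}$ is nonsingular. We can therefore choose $g_{jz}$ and $h_j$ to give the prescribed limits at $t_1,\dots,t_K$.

*Profile deviance.* The squared difference between the true and fitted means contributes $O(M^{-1})$ to $r(t)$. The variances contribute $\sum_{j=0}^{K-1}a_j/(t+v_j)+o(1)$. Since $\tilde E[N]$ has order $M$, it follows that $F_M(t)\to f(t+v_0)$.

No other minimizer can arise outside these compact sets. For large $t$, we have $F_M(t)\ge\log t-O(1)$. Near $t=0$ in Case II, keeping only the variance contribution to $r$ gives $F_M(t)\ge f(t+v_0)-o(1)$ uniformly.

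*Exact ties.* Take small disjoint compact neighborhoods $I_k$ of $t_k$ in $[0,\infty)$. Regard
$$\Psi_M(a)=\Big(\min_{I_k}F_M-\min_{I_1}F_M\Big)_{k=2,\dots,K}$$
as a function of $a=(a_1,\dots,a_{K-1})$. It is continuous, and converges uniformly near the original value $a^*$ to the corresponding function $\Psi$ for $f$. We have $\Psi(a^*)=0$. By the envelope theorem, the derivative $\dot\Psi$ at $a^*$ has entries
$$\frac1{x_k+b_j}-\frac1{x_1+b_j}=\frac{x_1-x_k}{(x_k+b_j)(x_1+b_j)}.$$
This is a Cauchy matrix with rescaled rows and columns, so it is nonsingular.

For every sufficiently small ball about $a^*$, the map $a\mapsto a-\dot\Psi^{-1}\Psi_M(a)$ therefore sends the ball into itself once $M$ is large. Brouwer's theorem gives zeros of $\Psi_M$ converging to $a^*$. At these zeros the $K$ minima tie. Convergence of the derivatives makes the minimizer in each $I_k$ unique and nondegenerate. $\square$

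### A.4 Proof of Theorem 1(b) and of necessity in Theorem 2

Let $\kappa>\kappa_n$. Use Case I with $K=n+1$, $x_1=1$ and $x_K$ close to $1$. As $M\to\infty$, the size ratio tends to $1+\max_jb_j$, which is less than $\kappa$ by Lemma 3. Lemma 4 now proves Theorem 1(b).

For Theorem 2, take $K=2$ or $K=3$, and prescribe $\theta_{k0}=\theta_{k1}=k$ and $\beta_{X,k}=0$. Then $g_{j0}=g_{j1}$ and $h_j=0$, so both arms have the same distribution $P_0$. Fix a large $M$. At the tied modes, the size slopes $c_k$ are distinct and the covariate slopes vanish. By (2), $u_k^\top\zeta$ is a positive multiple of $s(\psi^Y-c_k\psi^N)$, where
$$\psi^Y=\lambda(\bar Y-\mu^Y),\qquad\psi^N=\lambda(\nu-\mu^N),$$
and $\mu^Y,\mu^N$ are the $\lambda$-weighted means of $\bar Y$ and $\nu$.

*Perturbing the arms.* Multiply the conditional density of $Y$ in arm $z$ by $1+(2z-1)\eta(N,\bar Y)$, where
$$|\eta|<1,\qquad E_0[\eta\mid N]=E_0[\eta\bar Y\mid N]=0.$$
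This preserves A1–A3, the pooled distribution, and each arm's conditional mean. It therefore preserves $F$, the fitted coefficients, and the separate covariance matrices of $(T_k)$ and $(L_k)$. The cross-covariances become
$$\operatorname{Cov}(s\psi,\ell_l-\ell_1)=E_0[\eta\,\psi\,(\ell_l-\ell_1)],\qquad\psi\in\{\psi^Y,\psi^N\},\quad l\ge2.\tag{7}$$

We claim that the numbers in (7) can take any sufficiently small values. Otherwise, some nontrivial combination $\psi^YA+\psi^NA'$ is orthogonal to every admissible $\eta$, where $A=\sum_l\alpha_l\ell_l$ and $A'=\sum_l\alpha'_l\ell_l$. Its conditional expectation given $(N,\bar Y)$ is then affine in $\bar Y$ for each size.

The coefficient of $\bar Y^2$ in $A$ is
$$\lambda\sum_l\frac{\alpha_l}{\sigma_l^2(1+\gamma_lN)}.$$
This cannot vanish at $K$ distinct sizes unless every $\alpha_l$ is zero. Our trial has $K+1$ sizes. The cubic term in $\bar Y$ thus forces $A=0$. At least $K$ sizes have $\psi^N\ne0$, so the quadratic term then forces $A'=0$. This proves the claim. The same coefficient shows that $(L_l-L_1)_{l\ge2}$ has a nonsingular covariance matrix.

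Write these differences as an invertible linear function of $G\sim N(0,I_{K-1})$. The event $k^*=k$ is then $G\in\mathcal C_k$, for a cone $\mathcal C_k$ that does not depend on $\eta$. By the claim,
$$\varrho_k:=\operatorname{Cov}(G,T_k)=\Xi\tilde u_k,$$
where $\Xi$ is an arbitrary small $(K-1)\times2$ matrix. The vectors $\tilde u_k$ are fixed positive multiples of $(1,-c_k)^\top$, so they are pairwise nonparallel.

*Two modes.* Here $E[T_{k^*}]=\pm(\varrho_1-\varrho_2)/\sqrt{2\pi}$, where $\pi$ now denotes the circle constant. We can make this nonzero, so the limit is not standard normal. This proves necessity in part (a).

*Three modes.* Let $\phi$ be the standard normal density. The indicator of $|T_k|>z_\alpha$ is even, and its second Hermite moment is $2z_\alpha\phi(z_\alpha)$. Its Hermite expansion gives
$$P(|T_{k^*}|>z_\alpha)=\alpha+z_\alpha\phi(z_\alpha)\sum_k\varrho_k^\top H_k\varrho_k+O(\|\Xi\|^4),$$
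where $H_k=E[I\{G\in\mathcal C_k\}(GG^\top-I_2)]$. Each $\mathcal C_k$ is a planar sector with angle strictly between $0$ and $180^\circ$. In polar coordinates, $H_k$ is seen to have trace zero and eigenvalues proportional to plus and minus the sine of that angle. In particular, $H_k\ne0$.

The three quadratic forms $e\mapsto(e^\top\tilde u_k)^2$ on $\mathbb R^2$ are linearly independent. For some $e$, the matrix $H=\sum_k(e^\top\tilde u_k)^2H_k$ is therefore nonzero. It is symmetric with trace zero, so it has an eigenvector $y$ with a positive eigenvalue. Taking $\Xi=\varepsilon ye^\top$ with small $\varepsilon$ gives $P(|T_{k^*}|>z_\alpha)>\alpha$. This proves necessity in part (b). $\square$

### A.5 Proof of Theorem 3(b)

Fix $\varepsilon\in(0,1)$. Choose unit vectors $y_1,\dots,y_K\in\mathbb R^{p+2}$ such that
$$\max_ky_k^\top G\ge(1-\varepsilon)|G|\quad\text{for all }G\in\mathbb R^{p+2}.\tag{8}$$
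We may take their first coordinates $y_{k1}$ to be nonzero, with distinct absolute values. Set
$$e_k=\operatorname{sign}(y_{k1}),\qquad x_k=y_{k1}^{-2},\qquad(1,-c_k,-\beta_{X,k}^\top)=y_k^\top/y_{k1},$$
and order the indices so that $x_k$ increases.

Apply Lemma 4 in Case II, with these covariate slopes and with size slopes
$$\theta_{kz}=c_k+(2z-1)d_k,\qquad d_k=\Lambda e_k\sqrt{t_k},$$
where $\Lambda$ is a large constant. The average size slope is $c_k$, so $u_k\to y_k/y_{k1}$ when size is measured by $\nu$. Define
$$\chi=(1,s,s\xi^\top)^\top,\qquad\psi_k=y_k^\top\chi/y_{k1}=1-s(c_k+\beta_{X,k}^\top\xi).$$
Then $E[\chi\chi^\top]=I_{p+2}$ and $e_k\psi_k/\sqrt{x_k}=y_k^\top\chi$.

We next find the covariance in Lemma 2 as $M\to\infty$. Let $\omega_*\in\{1,M^{-4}\}$ be the weight of type $*$.

*Estimation error.* By (2), $u_k^\top\zeta$ is a positive multiple of $\omega\nu s\,u_k^\top(D-\mu_Z)$, and $\mu_Z=O(1)$. On type $*$, this variable equals $\omega_*M^8\{\psi_k+o(1)\}$, with the remainder measured in conditional mean square. By (5), the other types contribute $O(C)$ to its second moment.

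*Deviance.* Subtract from each $\ell_k$ the common term $\omega(N\log M+\log\nu+\mathrm{SS}/M)$. This does not change $k^*$. By (6), the fitted variances are $M\{1+O(M^{-1})\}$. What remains of $\ell_k$ is therefore
$$\omega\left[\{1+O(M^{-1})\}\frac{(\bar Y-q^\top\beta(\gamma_k))^2}{M\gamma_k+1/\nu}+O(\nu)\right],$$
where $\beta(\gamma_k)$ is the fitted coefficient vector and the last term is measured in conditional root mean square. On type $*$, the residual is $sM^4\{\psi_k-d_k+o(1)\}$, so the expression equals
$$\omega_*M^8\{(\psi_k-d_k)^2/t_k+o(1)\}.$$
The other types contribute $O(CM)$ to its second moment, and its overall mean is $O(C)$.

*Selection.* In both calculations, type $*$ contributes on the scale $V_M=C\omega_*M^6\ge CM^2$, and so dominates. Let $\mathbb G$ be the centered Gaussian process on functions of the uniform pair $(s,\xi)$, with $E[\mathbb G(g)\mathbb G(g')]=E[gg']$. Convergence of the covariances gives
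$$\left(e_kT_k,\ V_M^{-1/2}L_k\right)_k\xrightarrow{d}\left(y_k^\top G,\ \mathbb G\{(\psi_k-d_k)^2/t_k\}\right)_k,$$
where $G=\mathbb G(\chi)\sim N(0,I_{p+2})$. Our choice of $d_k$ gives
$$\frac{(\psi_k-d_k)^2}{t_k}=\Lambda^2-2\Lambda\sqrt{\frac{x_k}{t_k}}\;y_k^\top\chi+\frac{\psi_k^2}{t_k}.$$
The first term does not depend on $k$. It follows that each discrepancy
$$\mathcal E_{kl}=\frac{L_l-L_k}{2\Lambda V_M^{1/2}}-(e_kT_k-e_lT_l)$$
has arbitrarily small variance, if we first take $v_0$ small and $\Lambda$ large, and then take $M$ large.

Since $L_l\ge L_{k^*}$ for every $l$,
$$|T_{k^*}|\ge e_{k^*}T_{k^*}\ge\max_le_lT_l-\max_{k,l}|\mathcal E_{kl}|.$$
By (8) and Lemma 2, we can therefore fix $v_0$, $\Lambda$ and $M$ such that
$$\lim_mP(|\hat T|\le z)\le P\{(1-\varepsilon)|G|\le z+\varepsilon\}+\varepsilon.$$
Letting $\varepsilon\to0$ and applying part (a) completes the proof. $\square$
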